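\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spt}{spt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Bounds on the Dimension of Optimal Copulas and Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Preischl \cite{preischl} approximates extremal integrals with respect to $d$-copulas by linear programs on a grid of $n^d$ cubes. We ask how many of these cubes an exact optimizer can meet. For almost every integrand of class $C^s$, $s\geq2$, in the sense of prevalence, we show that the support of every optimal copula has upper box dimension at most $s/2$, whatever $d$ is. More generally, the bound $ms/2$ holds simultaneously for all optimal transport plans with arbitrary marginals on $[0,1]^m$. In this generality it is the best bound that does not depend on $d$. For three marginals on the line and a real analytic integrand with nonvanishing mixed second derivatives, we show that the supremum of the Hausdorff dimensions of optimal supports is $1$, is $2$, or lies between $6/5$ and $3/2$. A sign and an explicit plane field decide which case occurs. Our lower bounds use marginals adapted to the integrand.
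\end{abstract}

\section{Introduction}
A \textit{$d$-copula} is the joint distribution function of $d$ random variables that are uniform on $[0,1]$. If only the marginal laws of a random vector are known, the extreme values of an expectation are found from problems of the form
\begin{equation}\label{copula_problem}
\min_{C}\int_{[0,1]^d}f\,dC,
\end{equation}
where $C$ runs through all $d$-copulas. For $d=2$, Hofer and Iac\`o \cite{hofer} approximated \eqref{copula_problem} by assignment problems, whose solutions are shuffles of $M$. Preischl \cite{preischl} treated every $d$ by a linear program with one variable for each of $n^d$ cubes, and observed that its solutions are in general no longer shuffles. One feature of shuffles does survive. The program has $dn$ equality constraints, so some solution charges at most $dn$ cubes (compare \cite{friesecke}). It is natural to ask how much of this sparsity is left in the exact optimizers.

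For $d=2$ and a nonvanishing mixed second derivative, optimizers lie locally on Lipschitz curves, by a theorem of McCann, Pass and Warren \cite{mpw}. For $d\geq3$ the main general result is due to Pass \cite{pass}. For marginals of dimension $m$, he bounds the dimension of the support in terms of signatures of matrices of mixed second derivatives. The outcome is $m$ in favourable cases, and $md/2$ if the mixed Hessian between two halves of the variables is invertible. He also shows that dimension $m(d-1)$ occurs for convex functions of $x_1+\dots+x_d$. Conditions that force a plan onto several graphs are given in \cite{moameni}. Fractal optimizers are known for special integrands, see \cite{dgn} and, with prescribed bivariate marginals, \cite{gkz}.

These results leave open whether large supports are typical or depend on the special form of the examples. We prove the following.
\begin{itemize}
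\item For almost every $f$ of class $C^s$, $s\geq2$, all optimal plans for all marginals have supports of upper box dimension at most $ms/2$, independently of $d$ (Theorem \ref{generic}).
\item For $s\geq3$, every smaller bound fails on an open set of integrands once $d$ is large, even for unique optimal plans with absolutely continuous marginals (Theorem \ref{sharp}).
\item For $d=3$ and $m=1$, an explicit condition on the third derivatives lowers the bound $2$ from \cite{pass} to $3/2$ (Theorem \ref{contact}). On the other hand, \emph{every} $C^3$ integrand with $f_{12}f_{13}f_{23}>0$ at some point has unique optimal plans of Hausdorff dimension arbitrarily close to $6/5$ (Theorem \ref{sixfifths}). For analytic integrands this gives a trichotomy (Theorem \ref{trichotomy}).
\end{itemize}
The upper bounds apply in particular to copulas. In the lower bounds the marginals depend on $f$, and we do not know whether uniform marginals allow better upper bounds. We also leave open the gap between $6/5$ and $3/2$.

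Several tools are borrowed. Nets of semiconcave potentials are standard in statistical optimal transport, see e.g.\ \cite{hundrieser}. The count in Theorem \ref{contact} is a discretized form of the argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}. Theorem \ref{sixfifths} uses Behrend's sets \cite{behrend} to remove unwanted triples, as Coppersmith and Winograd \cite{cw} do for matrix multiplication.

\section{Mathematical Foundations}
Let $E=([0,1]^m)^d$ with $m\geq1$ and $d\geq2$. Its points are written $x=(x_1,\dots,x_d)$ with $x_i\in[0,1]^m$. The order of smoothness $s$ is always an integer. Functions on $E$ that are $C^s$ or analytic are understood to extend as such to a neighbourhood. We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$, and $A\asymp B$ if also $B\lesssim A$.

\begin{definition}\textbf{(Optimal plan)}
A probability measure $\pi$ on $E$ is an optimal plan for $f$ if it minimizes $\int f\,d\pi$ among all probability measures with the same $d$ marginals.
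\end{definition}
For $m=1$ and uniform marginals these are the solutions of \eqref{copula_problem}.

Let $N_n(\Gamma)$ be the number of closed grid cubes of side $1/n$ that meet a set $\Gamma$. The upper box dimension of $\Gamma$ is $\overline{\dim}_B\Gamma=\limsup_n\log N_n(\Gamma)/\log n$. Hausdorff and packing dimension satisfy $\dim_H\leq\dim_P\leq\overline{\dim}_B$. If $\Gamma$ is compact and all its nonempty relatively open subsets have upper box dimension at least $\alpha$, then $\dim_P\Gamma\geq\alpha$. See \cite[Chapter 3]{falconer}.

\begin{definition}\textbf{(Prevalence \cite{hsy})}
A property holds for almost every $f\in C^s(E)$ if it holds on a Borel set $\mathcal A$ for which there is a random function $g\in C^s(E)$ with $\Pro(f+g\in\mathcal A)=1$ for all $f\in C^s(E)$.
\end{definition}
Such a set $\mathcal A$ is dense. In a finite dimensional space the same definition describes the sets of full Lebesgue measure.

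Next we recall duality. Let $\mathcal P_L$ be the set of functions $\Phi(x)=\sum_i\varphi_i(x_i)$ such that every $\varphi_i$ is bounded by $L$ and $L$-Lipschitz, and $\varphi_i-L|\cdot|^2$ is concave. This set is compact in the uniform norm.

\begin{theorem}[\cite{kellerer}, \cite{bronshtein}]\label{tools}\leavevmode
\begin{enumerate}[(i)]
\item For every $f\in C^2(E)$ there is an $L$ such that each optimal plan $\pi$ admits a $\Phi\in\mathcal P_L$ with $\Phi\leq f$ on $E$ and $\Phi=f$ on $\spt\pi$.
\item For $0<\varepsilon\leq1$, the set $\mathcal P_L$ has an $\varepsilon$-net in the uniform norm with at most $\exp(K\varepsilon^{-m/2})$ elements, where $K=K(L,m,d)$.
\end{enumerate}
\end{theorem}
Part (i) is Kellerer's duality theorem with the usual choice of conjugate potentials. Each $\varphi_i$ is then a minimum of sections of $f$ shifted by constants, so it inherits the Lipschitz and semiconcavity bounds of $f$. Part (ii) is Bronshtein's entropy bound for bounded Lipschitz convex functions, applied to each $L|\cdot|^2-\varphi_i$.

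Our examples rest on a strict form of $c$-cyclical monotonicity. For points $p^1,\dots,p^d$ we write $[p^1,\dots,p^d]=(p^1_1,\dots,p^d_d)$.

\begin{definition}\textbf{(Rigid set)}
A compact set $\Gamma\subset E$ is rigid for $f$ if there are functions $\varphi_1,\dots,\varphi_d:\Gamma\to\R$, called potentials, such that the slack
\[
f([p^1,\dots,p^d])-\sum_{i=1}^d\varphi_i(p^i),\qquad p^1,\dots,p^d\in\Gamma,
\]
is zero if $p^1=\dots=p^d$ and positive otherwise.
\end{definition}

\begin{lemma}\label{rigid}
Let $f$ be $L$-Lipschitz and let $\Gamma$ be rigid. Then the potentials are $L$-Lipschitz, and every probability measure on $\Gamma$ is the unique optimal plan with its marginals.
\end{lemma}
\begin{proof}
Let $p\neq q$ in $\Gamma$. The tuple with $q$ in place $i$ and $p$ elsewhere has positive slack, so $\varphi_i(q)-\varphi_i(p)<L|p_i-q_i|$. By symmetry, $|\varphi_i(q)-\varphi_i(p)|<L|p_i-q_i|$. Hence each projection is injective on $\Gamma$, and $\varphi_i(p)$ is a Lipschitz function of $p_i$. A competitor of a measure on $\Gamma$ lives on the product of the projections of $\Gamma$, and its excess cost is the integral of the slack. So it is strictly worse unless it lives on $\Gamma$. In that case it is determined by its first marginal.
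\end{proof}

Finally let $d=3$, $m=1$ and $f\in C^3(E)$. Subscripts of $f$ denote partial derivatives. Wherever $f_{12}f_{13}f_{23}\neq0$ we set, for $\{i,j,k\}=\{1,2,3\}$,
\[
\omega=\frac{dx_1}{f_{23}}+\frac{dx_2}{f_{13}}+\frac{dx_3}{f_{12}},\qquad b_i=f_{ii}-\frac{f_{ij}f_{ik}}{f_{jk}}.
\]
Comparing coefficients gives
\begin{equation}\label{darboux}
df_i-b_i\,dx_i=f_{ij}f_{ik}\,\omega.
\end{equation}
An \textit{integral surface} is a $C^2$ surface that is everywhere tangent to the plane field $\ker\omega$. We define $\kappa$ by $\omega\wedge d\omega=\kappa\,dx_1\wedge dx_2\wedge dx_3$, that is,
\begin{equation}\label{kappa}
\kappa=\sum_{\text{cyclic}}\frac1{f_{23}}\left(\frac{f_{133}}{f_{13}^2}-\frac{f_{122}}{f_{12}^2}\right).
\end{equation}
Thus $\kappa\neq0$ means that $\omega$ is a contact form. Taking the wedge product of \eqref{darboux} with its exterior derivative yields
\begin{equation}\label{jacobian}
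dx_i\wedge df_i\wedge db_i=-(f_{ij}f_{ik})^2\kappa\,dx_1\wedge dx_2\wedge dx_3.
\end{equation}

\section{Main Results}
We begin with an arbitrary number of marginals.

\begin{theorem}\label{generic}
Let $s\geq2$. For almost every $f\in C^s(E)$ there is a constant $K$ such that every optimal plan $\pi$ for $f$, whatever its marginals, satisfies
\[
N_n(\spt\pi)\leq K\,n^{ms/2}(\log n)^{3m/2}\qquad\text{for all }n\geq2.
\]
In particular, $\overline{\dim}_B\spt\pi\leq ms/2$.
\end{theorem}
The exceptional set of integrands does not depend on the marginals. The idea is to lower $f$ on each cube by an independent random amount of order $n^{-s}$. A fixed dual solution is exponentially unlikely to touch the new function on many cubes without crossing it. At this precision there are only about $\exp(n^{ms/2})$ dual solutions.

\begin{proof}
Let $\mathcal D_k$ be the family of closed dyadic cubes of side $2^{-k}$ in $E$. For $I\in\mathcal D_k$ let $\theta_I$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $I$ and supported in the concentric cube of twice the side. Let $\xi_I$ be independent standard exponential variables, and put
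\[
\varepsilon_k=k^{-3}2^{-ks},\qquad g=-\sum_{k\geq1}\varepsilon_k\sum_{I\in\mathcal D_k}\xi_I\theta_I.
\]
Almost surely $\max_{I\in\mathcal D_k}\xi_I=O(k)$. The supports at each level have bounded overlap, so the $k$-th term has $C^s$ norm $O(k^{-2})$ and $g\in C^s(E)$.

For a continuous $h$, let $Z_{k,L}(h)$ be the largest number of cubes of $\mathcal D_k$ met by a set $\{h=\Phi\}$, where $\Phi\in\mathcal P_L$ and $\Phi\leq h$. It is zero if there is no such $\Phi$. Since $\mathcal P_L$ and the cubes are compact, $Z_{k,L}$ is upper semicontinuous. Hence
\[
\mathcal A=\bigl\{h\in C^s(E):\ \sup_k\varepsilon_k^{m/2}Z_{k,L}(h)<\infty\text{ for all }L\in\mathbb N\bigr\}
\]
is a Borel set. By Theorem \ref{tools}(i), its elements satisfy the assertion for $n=2^k$, and hence for all $n$. It remains to show that $h=f+g$ lies in $\mathcal A$ almost surely for every fixed $f$.

Fix $k$ and $L$. Split $\mathcal D_k$ into $2^{md}$ classes according to the parities of the indices. If $I\neq I'$ belong to one class, then $\theta_{I'}$ vanishes on $I$. Fix a class $\mathcal I$ and condition on all $\xi_I$ with $I\notin\mathcal I$, including those of the other levels. Fix also an element $\Psi$ of the $\varepsilon_k$-net from Theorem \ref{tools}(ii). Then there are real numbers $t_I$, determined by the conditioning, such that
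\[
\min_I\,(h-\Psi)=\varepsilon_k(t_I-\xi_I),\qquad I\in\mathcal I.
\]
Suppose that $\Phi\leq h$, that $\|\Phi-\Psi\|_\infty\leq\varepsilon_k$, and that $\{h=\Phi\}$ meets at least $H$ cubes of $\mathcal I$. Then
\begin{equation}\label{event}
\xi_I\leq t_I+1\text{ for all }I\in\mathcal I,\qquad \#\{I\in\mathcal I:\xi_I\geq t_I-1\}\geq H.
\end{equation}
For every real $t$ we have $\Pro(\xi_I>t+1\mid\xi_I\geq t-1)\geq e^{-2}$. Conditioning on the set $\{I\in\mathcal I:\xi_I\geq t_I-1\}$ and using independence, we see that \eqref{event} has probability at most $(1-e^{-2})^H$. A union bound over the classes and the net gives
\[
\Pro\bigl(Z_{k,L}(h)\geq2^{md}H\bigr)\leq2^{md}\exp\bigl(K\varepsilon_k^{-m/2}-e^{-2}H\bigr),
\]
with $K=K(L,m,d)$. For $H=e^2(K+1)\varepsilon_k^{-m/2}$ this is summable in $k$. The Borel--Cantelli lemma, applied for each $L\in\mathbb N$, completes the proof.
\end{proof}

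For $s=2$ the exponent $m$ cannot be lowered, as Lebesgue marginals show. For larger $s$ the bound gets worse, and the next theorem shows that this is not a defect of the proof.

\begin{theorem}\label{sharp}
Let $s\geq3$ and $\alpha<ms/2$. For all sufficiently large $d$ there is a nonempty open set $\mathcal U\subset C^s(E)$ such that every $f\in\mathcal U$ has a rigid set $\Gamma$ with $\dim_P\Gamma\geq\alpha$. Moreover, $\Gamma$ is the support of the unique optimal plan for suitable absolutely continuous marginals.
\end{theorem}
Since prevalent sets are dense, $ms/2$ is the smallest exponent in Theorem \ref{generic} that is valid for all $d$. Since $s$ is arbitrary, no dense class of $C^\infty$ integrands admits a bound independent of $d$.

\begin{proof}
For integers $r\geq m$ and $d$ put
\[
\gamma=\frac{md-r}{d-1}\leq m,\qquad\beta=\gamma\Bigl(\frac s2-1\Bigr).
\]
Taking first $r$ and then $d$ large, we may assume that
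\begin{equation}\label{parameters}
\frac{m+\beta}{1+\beta/r}>\alpha,\qquad md\geq r+2m,\qquad md\geq\binom{r+s-2}{s-1}.
\end{equation}
A generic $r$-dimensional subspace $V\subset\R^{md}$ has the following two properties.
\begin{enumerate}[(a)]
\item Any $r$ of the $md$ scalar coordinates are linearly independent on $V$.
\item For $2\leq k\leq s-1$, the $k$-th powers of the scalar coordinates span the homogeneous polynomials of degree $k$ on $V$.
\end{enumerate}
For (b), recall that this space of polynomials is spanned by powers of linear forms, and note that its dimension is at most $md$.

Choose a positive semidefinite matrix $A$ with kernel $V$ whose $m\times m$ blocks $A_{i1}$, $i\geq2$, are invertible. A generic positive definite form on $\R^{md}/V$ will do, because by (a) and \eqref{parameters} the $2m$ unit vectors of any two blocks are independent modulo $V$. Let $\mathcal U$ be a small ball in $C^s(E)$ around $\frac12x^TAx$, and fix $f\in\mathcal U$. We decompose vectors as $u=v+w$ with $v\in V$ and $w\in V^\perp$.

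\medskip\noindent\textit{Step 1: flattening.}
We claim that for every interior point $z$ of $E$ there are a polynomial $\Phi_z(x)=\sum_i\Phi_{z,i}(x_i)$ with uniformly bounded coefficients and a smooth map $w_z$ from the unit ball of $V$ to $V^\perp$ with the following properties. We have $w_z(0)=0$, the $C^1$ norm of $w_z$ tends to zero with the radius of $\mathcal U$, and for small $u$
\begin{equation}\label{flat}
(f-\Phi_z)(z+u)=e_z(u)+O(|u|^s),\qquad e_z(u)\asymp|\nu_z(u)|^2,
\end{equation}
where $\nu_z(u)=w-w_z(v)$. The constants are uniform in $z$.

Let $\mathcal R$ be the space of polynomials on $\R^{md}$ whose terms have degrees between $2$ and $s-1$. For small $R\in\mathcal R$ and $|v|\leq1$, the function
\[
w\mapsto\tfrac12w^TAw+R(v+w)
\]
is uniformly convex on the unit ball of $V^\perp$. Its minimizer depends smoothly on $(R,v)$ and vanishes if $R=0$ or $v=0$. Let $J(R)$ be the Taylor polynomial of degree $s-1$, at $v=0$, of the minimal value. It has no terms of degree less than $2$. The map $J$ is smooth, $J(0)=0$, and its derivative at $0$ is the restriction $R\mapsto R|_V$. By (b), this derivative is already surjective on the subspace $\mathcal R_0\subset\mathcal R$ spanned by the powers of single scalar coordinates. By the implicit function theorem, for every small $R$ there is a small $R_0\in\mathcal R_0$ with $J(R-R_0)=0$.

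Now $f(z+u)=f(z)+\nabla f(z)\cdot u+\frac12w^TAw+R(u)+O(|u|^s)$ with a small $R\in\mathcal R$. Put $\Phi_z(z+u)=f(z)+\nabla f(z)\cdot u+R_0(u)$, and let $w_z$ be the minimizer that belongs to $R-R_0$. The minimal value is $O(|v|^s)$, and uniform convexity gives \eqref{flat}.

\medskip\noindent\textit{Step 2: random clusters.}
We show that for small $\rho$ the ball of radius $\rho$ around $z$ contains a rigid set of $M\asymp\rho^{-\beta}$ points with mutual distances at least $\delta\asymp\rho^{1+\beta/r}$.

Let $\eta=\Lambda\rho^{s/2-1}$ and $M=\lfloor c\eta^{-\gamma}\rfloor$, with a large constant $\Lambda$ and a small constant $c$. Choose $v^1,\dots,v^{2M}$ independently and uniformly in the ball of radius $\rho/2$ in $V$, and put $u^j=v^j+w_z(v^j)$. Call a nonconstant tuple of indices $(j_1,\dots,j_d)$ \textit{bad} if
\begin{equation}\label{bad}
|\nu_z([u^{j_1},\dots,u^{j_d}])|\leq\eta\rho.
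\end{equation}
Suppose that the tuple contains $l\geq2$ distinct indices, with multiplicities $d_1,\dots,d_l$. By (a), the linear map on $V^l$ given by $[v^{j_1},\dots,v^{j_d}]$ has rank $\sum_h\min(md_h,r)$, and its image contains $V$. Followed by the projection onto $V^\perp$, it therefore has rank
\[
k=\sum_{h=1}^l\min(md_h,r)-r.
\]
If some $md_h\geq r$, then $k\geq m(l-1)$. Otherwise $k=md-r=\gamma(d-1)$. In both cases $k\geq\gamma(l-1)$.

Pick a $k$-dimensional subspace of $V^l$ on which this composed linear map is injective. If $\mathcal U$ is small, the map in \eqref{bad} is $C^1$-close to the linear one, so it is uniformly bi-Lipschitz on the convex slices parallel to that subspace. On each slice the solutions of \eqref{bad} thus form a set of diameter $O(\eta\rho)$. By Fubini's theorem, the tuple is bad with probability $O(\eta^{\gamma(l-1)})$. The expected number of bad tuples is therefore
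\[
O\Bigl(\sum_{l=2}^dM^l\eta^{\gamma(l-1)}\Bigr)=O(cM),
\]
which is at most $M/2$ for small $c$. The expected number of pairs with $|v^j-v^{j'}|<\delta:=c\rho M^{-1/r}$ is also at most $M/2$. Hence, for some outcome, deleting one index from each bad tuple and each close pair leaves at least $M$ indices.

For the remaining points $p=z+u^j$ put
\begin{equation}\label{clusterpot}
\varphi_i(p)=\Phi_{z,i}(p_i)+\tfrac1d(f-\Phi_z)(p)=\Phi_{z,i}(p_i)+O(\rho^s).
\end{equation}
Constant tuples have slack zero. By \eqref{flat}, all others have slack at least $c'\Lambda^2\rho^s-O(\rho^s)$, where $c'>0$ and the implied constant do not depend on $\Lambda$. This is positive for large $\Lambda$.

\medskip\noindent\textit{Step 3: many clusters.}
We show that every neighbourhood of an interior point $y$ contains a finite rigid set that includes $y$ and has at least $\delta^{-\alpha}$ points at mutual distances at least $\delta$, where $\delta$ can be taken arbitrarily small.

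For large $K$ the function
\[
F(x)=f(x)-\nabla f(y)\cdot x+K\sum_{i\geq2}|x_i-y_i|^2
\]
is uniformly convex in $(x_2,\dots,x_d)$. For $x_1$ near $y_1$ its minimizer is a $C^1$ map $(T_2(x_1),\dots,T_d(x_1))$, whose graph $S$ passes through $y$. Implicit differentiation shows that $-2K\,DT_i(y_1)$ tends to the invertible matrix $D^2_{x_ix_1}f(y)$ as $K\to\infty$. Fix $K$ so large that all $T_i$ are bi-Lipschitz near $y_1$. The minimal value of $F$ is a $C^2$ function of $x_1$. Subtracting it from $F$, we obtain a $C^2$ function $\Psi(x)=\sum_i\Psi_i(x_i)$ such that, near $y$,
\begin{equation}\label{base}
(f-\Psi)(x)\asymp\sum_{i\geq2}|x_i-T_i(x_1)|^2.
\end{equation}

In the given neighbourhood choose $\asymp\rho^{-m}$ centres $z\in S$, including $y$, whose first components are $\Lambda'\rho$-separated, with a large constant $\Lambda'$. Place a cluster from Step 2 at each centre, except that the cluster at $y$ is just $\{y\}$. At $z$, both $\Phi_z$ and $\Psi$ agree with $f$ to first order. After redistributing constants among the $\Phi_{z,i}$, the potentials \eqref{clusterpot} therefore satisfy $\varphi_i(p)=\Psi_i(p_i)+O(\rho^2)$.

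If $p^1,\dots,p^d$ do not all lie in one cluster, then some $p^i$ lies in another cluster than $p^1$. For large $\Lambda'$ this gives $|p^i_i-T_i(p^1_1)|\gtrsim\Lambda'\rho$, and by \eqref{base} the slack is positive. So the union of the clusters is rigid. It has $\asymp\rho^{-m-\beta}$ points and is $\delta$-separated with $\delta\asymp\rho^{1+\beta/r}$. The claim follows from \eqref{parameters} as $\rho\to0$.

By \eqref{base}, the part of $S$ above a small closed ball around $y_1$ is rigid as well. We call it a \textit{patch} through $y$.

\medskip\noindent\textit{Step 4: iteration.}
Let $L\geq1$ be a Lipschitz constant of $f$. We construct rigid sets $\Gamma_1\subset\Gamma_2\subset\cdots$ in the interior of $E$, with potentials that extend each other. Each set has finitely many connected components, which are points or patches. Let $\Gamma_1$ be a point and $g_1=1$. For $k\geq2$ let $g_k>0$ be the least slack of a tuple in $\Gamma_k$ that is not contained in a single component.

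Given $\Gamma_k$, replace each isolated point $y$ by a set from Step 3 with $\delta<1/k$ that lies within distance $t$ of $y$. Add constants with sum zero to its potentials, so that they keep their old values at $y$. By Lemma \ref{rigid}, moving the entries of a tuple back to their parents in $\Gamma_k$ changes the slack by at most $2dLt$. Hence the new set is rigid for small $t$. By the same argument we may then replace one new point near each $y$ by a small patch through it. This defines $\Gamma_{k+1}$. We make all pieces so small that every point of $\Gamma_{k+1}$ is within $2^{-k}\min_{j\leq k}g_j/(4dL)$ of its parent.

Let $\Gamma$ be the closure of $\bigcup_k\Gamma_k$. The potentials extend to $L$-Lipschitz functions on $\Gamma$. Since the construction branches finitely, every point of $\Gamma$ lies in a patch or is the limit of a line of descent of isolated points. So a nonconstant tuple in $\Gamma$ either lies in a single patch, or its ancestors in some $\Gamma_k$ are not all in one component. Its slack is positive in the first case and at least $g_k/2$ in the second. Thus $\Gamma$ is rigid.

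The limits of lines of descent form a compact subset $\Gamma'$ of $\Gamma$, namely the closure of the set of points that stay isolated at every stage. Each nonempty relatively open part of $\Gamma'$ contains, for all large $k$, all but one of the points of a set from Step 3 with $\delta<1/k$. Hence $\dim_P\Gamma\geq\dim_P\Gamma'\geq\alpha$.

Finally, the union of the patches is dense in $\Gamma$. Lift normalized Lebesgue measure to each patch, and form a convex combination of these measures with positive weights. It has support $\Gamma$, and its marginals are absolutely continuous because the maps $T_i$ are bi-Lipschitz. By Lemma \ref{rigid} it is the unique optimal plan.
\end{proof}

Step 1 also shows that Theorem \ref{generic} cannot be obtained from the second derivatives alone. For $f\in\mathcal U$, the Hessian at any interior point, minus a suitable diagonal matrix, is positive semidefinite with an $r$-dimensional kernel. The quadratic integrand with this Hessian has optimal plans of dimension $r$. Hence all the signature bounds of \cite{pass} are at least $r$ on $\mathcal U$, and $r$ can be taken arbitrarily large as $d$ grows.

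\medskip
Theorem \ref{generic} says nothing about any given integrand, such as a polynomial. For three marginals there is a condition that can be checked. From now on, $d=3$ and $m=1$.

\begin{theorem}\label{contact}
Let $f\in C^3([0,1]^3)$, and let $W\subset[0,1]^3$ be a compact set on which $f_{12}f_{13}f_{23}$ and $\kappa$ do not vanish. Then there is a constant $K$ such that every optimal plan $\pi$ for $f$ satisfies
\[
N_n(W\cap\spt\pi)\leq K\,n^{3/2}(\log n)^{1/2}\qquad\text{for all }n\geq2.
\]
\end{theorem}
\begin{proof}
Put $\Gamma=\spt\pi$, $\delta=1/n$ and $P_i(p)=(p_i,f_i(p))\in\R^2$. By Theorem \ref{tools}(i), exchanging the $i$-th coordinates of two points $p,q\in\Gamma$ does not decrease $f(p)+f(q)$. With $L=\max|f_{ii}|$, Taylor's formula turns this into
\[
(p_i-q_i)\bigl((Lp_i-f_i(p))-(Lq_i-f_i(q))\bigr)\geq0.
\]
The two factors have the same sign, so their sum controls both. Hence
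\begin{equation}\label{curve}
P_i(\Gamma)\text{ is bi-Lipschitz equivalent to a bounded subset of }\R,
\end{equation}
with constants that depend only on $f$. In particular, a $\delta$-separated subset of $P_i(\Gamma)$ has $O(1+t/\delta)$ points in each disc of radius $t$.

By compactness it suffices to work near one point of $W$. Since $f_{13}\neq0$, the pair $\theta=P_1(p)$ and the number $y=p_2$ form $C^2$ coordinates there. Write $f_2=G(\theta,y)$. In these coordinates $\partial_y=\partial_2-(f_{12}/f_{13})\partial_3$, so $G_y=b_2$. By \eqref{jacobian}, the derivative of $(G,G_y)$ with respect to $\theta$ is invertible. On a small coordinate box $W'$, the function $g=G(\theta,\cdot)-G(\theta',\cdot)$ therefore satisfies
\[
|g(y)|+|g'(y)|\asymp|\theta-\theta'|.
\]
Suppose that $g(y)$ and $g(y')$ are both $O(\delta)$, where $y\neq y'$. At the point between them given by the mean value theorem we obtain
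\[
|\theta-\theta'|\lesssim\delta+|y-y'|\,|\theta-\theta'|+\frac{\delta}{|y-y'|}.
\]
If $W'$ is small enough, the middle term can be absorbed, so that
\begin{equation}\label{rectangle}
|\theta-\theta'|\lesssim\frac{\delta}{|y-y'|}.
\end{equation}

For $i=1,2$ let $A_i$ be a maximal $\delta$-separated subset of $P_i(\Gamma\cap W')$. Join $\theta\in A_1$ to $u=(y,\zeta)\in A_2$ if some $p\in\Gamma\cap W'$ has $|P_1(p)-\theta|\leq\delta$ and $|P_2(p)-u|\leq\delta$. Then $G(\theta,y)=\zeta+O(\delta)$, and the edge determines $p$ up to $O(\delta)$. It suffices to bound the number $N$ of edges.

If $u=(y,\zeta)$ and $u'=(y',\zeta')$ have a common neighbour, then $|u-u'|\lesssim|y-y'|+\delta$. Any two common neighbours satisfy \eqref{rectangle}. By \eqref{curve}, their number is
\[
\lesssim\min\Bigl(\frac1{|y-y'|},\frac1\delta\Bigr)\lesssim\frac1{|u-u'|+\delta}.
\]
The Cauchy--Schwarz inequality and \eqref{curve} now give
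\[
N^2\leq|A_1|\sum_{\theta\in A_1}\deg(\theta)^2\lesssim\frac1\delta\sum_{u,u'\in A_2}\frac1{|u-u'|+\delta}\lesssim\delta^{-3}\log\frac1\delta.\qedhere
\]
\end{proof}

One might hope that further nondegeneracy conditions bring the dimension down to $1$, as for two marginals. Where $f_{12}f_{13}f_{23}>0$, no condition on $f$ can do this.

\begin{theorem}\label{sixfifths}
Let $f\in C^3([0,1]^3)$ satisfy $f_{12}f_{13}f_{23}>0$ at an interior point $y$, and let $\alpha<6/5$. Then there is a $\beta\in(\alpha,6/5)$ such that every neighbourhood of $y$ contains a rigid set $\Gamma$ carrying a probability measure $\pi$ with
\[
\pi(\{x:|x-p|\leq t\})\asymp t^\beta\qquad(p\in\Gamma,\ 0<t\leq1).
\]
In particular, $\dim_H\Gamma=\beta$, the measure $\pi$ is the unique optimal plan with its marginals, and it vanishes on all sets of Hausdorff dimension less than $\beta$.
\end{theorem}
On a ball of radius $\rho$, the integrand is the square of a linear form, up to functions of one variable and an error $O(\rho^3)$. So it is enough to keep the points obtained by mixing coordinates at a distance much larger than $\rho^{3/2}$ from a plane. We achieve this with a digit expansion in which each free digit is repeated in part at a later position.

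\begin{proof}
Near $y$ put $a_1=(f_{12}f_{13}/f_{23})^{1/2}$, $a_2=f_{12}/a_1$ and $a_3=f_{13}/a_1$. These are nonvanishing $C^1$ functions, and
\begin{equation}\label{hessian}
D^2f=aa^T+\operatorname{diag}(b_1,b_2,b_3).
\end{equation}

\noindent\textit{Step 1: digits.}
There are sets $B\subset\{0,\dots,q\}$, with $q$ arbitrarily large and $\log|B|/\log q$ arbitrarily close to $1$, in which each of the equations $u+u'=2u''$ and $v+2v'=3v''$ has only constant solutions. Following \cite{behrend}, take the numbers with $h$ digits in base $3M$ whose digits are less than $M$ and form a vector on a fixed sphere. There are no carries in the two equations, and a sphere contains no three collinear points. For $q=(3M)^h$, a suitable sphere gives $|B|\geq M^{h-2}/h$. Put $Q=20q$, and fix $B$ such that
\[
\beta:=\frac65\cdot\frac{\log|B|}{\log Q}>\max(\alpha,0).
\]

Let $k_0$ be a large multiple of $5$. Among the integers $k\geq k_0$, let $\sigma_1<\sigma_2<\cdots$ be those with residue $0$, $1$ or $2$ modulo $5$, and let $\tau_1<\tau_2<\cdots$ be the others. Then $\sigma_j=k_0+5j/3+O(1)$ and $\tau_j=k_0+5j/2+O(1)$, and
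\begin{equation}\label{delay}
\sigma_j<\tau_j\leq\tfrac32\sigma_j-\tfrac12k_0+O(1).
\end{equation}
To a sequence $w=((u_j,v_j))_{j\geq1}$ in $B\times B$ we assign the digit vectors
\[
D_{\sigma_j}=(u_j+v_j,\ u_j+2v_j,\ -2u_j-3v_j),\qquad D_{\tau_j}=(u_j,\ u_j,\ -2u_j).
\]
The entries of each $D_k$ have sum zero. Define $z_{k_0}=y$ and
\[
z_{k+1}=z_k+\Delta_k,\qquad\Delta_{k,i}=Q^{-k}D_{k,i}/a_i(z_k).
\]
For large $k_0$ these points stay in any prescribed ball around $y$. Let $p(w)=\lim_kz_k$, and let $\Gamma$ be the compact set of all $p(w)$. Until the last step, implied constants depend on $f$ and $Q$, but not on $k_0$. For $l\geq k$ we have $|z_l-z_k|=O(Q^{-k})$, and hence
\begin{equation}\label{develop}
a_i(z_k)(z_l-z_k)_i=\sum_{k\leq h<l}Q^{-h}D_{h,i}+O(Q^{-2k}).
\end{equation}

Each entry of a digit vector ranges over an interval of length at most $Q/4$. We shall use the following estimate twice. If $m_h$ are integers with $|m_h|\leq Q/4$, and $m_l$ is the first nonzero one, then
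\begin{equation}\label{leading}
\Bigl|\sum_hm_hQ^{-h}\Bigr|\geq\tfrac12Q^{-l}.
\end{equation}
If $w$ and $w'$ first differ at the index $j$, their digits first differ at $\sigma_j$. For large $k_0$, \eqref{develop} and \eqref{leading} give
\begin{equation}\label{distance}
|p(w)-p(w')|\asymp Q^{-\sigma_j}.
\end{equation}
In particular, $w\mapsto p(w)$ is injective.

\medskip\noindent\textit{Step 2: potentials.}
Since $a(z_k)\cdot\Delta_k=0$, formula \eqref{hessian} gives
\[
f(z_{k+1})-f(z_k)=\sum_i\psi_{k,i},\qquad\psi_{k,i}=f_i(z_k)\Delta_{k,i}+\tfrac12b_i(z_k)\Delta_{k,i}^2+\tfrac13R_k,
\]
where the Taylor remainder $R_k$ is $O(Q^{-3k})$. Put $\varphi_i(p(w))=\frac13f(y)+\sum_{k\geq k_0}\psi_{k,i}$. Then $\sum_i\varphi_i=f$ on $\Gamma$.

Fix $k$, and write $z=z_k$, $\rho=Q^{-k}$ and
\[
T_i(t)=f_i(z)(t-z_{k,i})+\tfrac12b_i(z)(t-z_{k,i})^2.
\]
For $l\geq k$, summing \eqref{develop} over $i$ gives $a(z)\cdot(z_l-z)=O(\rho^2)$. By \eqref{hessian} it follows that $f_i(z_l)=T_i'(z_{l,i})+O(\rho^2)$. Also $b_i(z_l)=T_i''+O(\rho)$. Therefore
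\[
\psi_{l,i}=T_i(z_{l+1,i})-T_i(z_{l,i})+O(\rho^2Q^{-l}).
\]
Summation over $l\geq k$ gives, for $p=p(w)$,
\begin{equation}\label{localpot}
\varphi_i(p)=c_i+T_i(p_i)+O(\rho^3),
\end{equation}
where the numbers $c_i$ depend only on the digits before position $k$ and have sum $f(z)$.

\medskip\noindent\textit{Step 3: rigidity.}
Let $w^1,w^2,w^3$ be sequences that are not all equal. Let $j$ be the first index at which they disagree, with entries $(u,v)$, $(u',v')$, $(u'',v'')$, and let $k=\sigma_j$. The three sequences have the same digits before position $k$, so they share $z=z_k$ and the $c_i$. Put $x=[p(w^1),p(w^2),p(w^3)]$. By \eqref{hessian} and \eqref{localpot}, the slack equals
\begin{equation}\label{slack}
\tfrac12\bigl(a(z)\cdot(x-z)\bigr)^2+O(\rho^3).
\end{equation}
By \eqref{develop},
\[
a(z)\cdot(x-z)=\sum_{h\geq k}m_hQ^{-h}+O(\rho^2),\qquad m_h=\sum_iD_{h,i}(w^i),
\]
and $|m_h|\leq5q=Q/4$. Now
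\[
m_{\tau_j}=u+u'-2u'',\qquad m_{\sigma_j}=m_{\tau_j}+v+2v'-3v''.
\]
By the choice of $B$, these two integers are not both zero. So \eqref{leading} and \eqref{delay} yield
\[
\Bigl|\sum_{h\geq k}m_hQ^{-h}\Bigr|\geq\tfrac12Q^{-\tau_j}\gtrsim Q^{k_0/2}\rho^{3/2}.
\]
For large $k_0$, the slack \eqref{slack} is therefore positive, and $\Gamma$ is rigid.

\medskip\noindent\textit{Step 4: the measure.}
Let $\pi$ be the law of $p(w)$ when the entries of $w$ are independent and uniform on $B\times B$. Prescribing the first $j$ entries leaves mass $|B|^{-2j}\asymp Q^{-\beta\sigma_j}$. Together with \eqref{distance}, this gives the estimate for balls. The remaining assertions follow from the mass distribution principle and Lemma \ref{rigid}.
\end{proof}

For analytic integrands the last two theorems lead to a classification. Put
\[
D(f)=\sup\bigl\{\dim_H\bigl(\spt\pi\cap(0,1)^3\bigr):\ \pi\text{ is an optimal plan for }f\bigr\}.
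\]

\begin{theorem}\label{trichotomy}
Let $f$ be real analytic on $[0,1]^3$, with $f_{12}f_{13}f_{23}\neq0$ on $(0,1)^3$.
\begin{enumerate}[(i)]
\item If $f_{12}f_{13}f_{23}<0$, then $D(f)=1$.
\item If $f_{12}f_{13}f_{23}>0$ and $(0,1)^3$ contains an integral surface, then $D(f)=2$.
\item If $f_{12}f_{13}f_{23}>0$ and $(0,1)^3$ contains no integral surface, then
\[
\tfrac65\leq D(f)\leq\tfrac32.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (i) and (ii) are due to Pass \cite[Theorem 2.3 and Lemma 4.2]{pass}: the support lies locally in a Lipschitz curve or surface, respectively. Uniform marginals give $D(f)\geq1$.

In case (ii), let $S$ be a small piece of an integral surface. On $S$ we have $dx_i\neq0$ and, by \eqref{darboux}, $df_i=b_i\,dx_i$. So there are $C^2$ functions $\varphi_i$ with $f_i=\varphi_i'(x_i)$ and $b_i=\varphi_i''(x_i)$ on $S$. The gradient of $e=f-\sum_i\varphi_i(x_i)$ vanishes on $S$, and after adding a constant so does $e$. Moreover, $S$ is a graph over $(x_1,x_2)$, and $\partial_3^2e=f_{13}f_{23}/f_{12}>0$ on $S$. Hence $e\geq0$ on a small closed box centred at a point of $S$. Every probability measure on the part of $S$ in this box is optimal, since its competitors also live in the box. Thus $D(f)=2$.

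In case (iii), the lower bound is Theorem \ref{sixfifths}. Let $\Gamma=\spt\pi\cap(0,1)^3$ for an optimal plan $\pi$. Exhausting $\{\kappa\neq0\}$ by compact sets, we get $\dim_H(\Gamma\cap\{\kappa\neq0\})\leq3/2$ from Theorem \ref{contact}.

By the theorem of Frobenius, $\kappa$ is not identically zero. At each zero of a nontrivial analytic function, either the function or one of its partial derivatives vanishes with nonzero gradient. So $\{\kappa=0\}$ is covered by countably many connected analytic surfaces $S$. None of them is integral. For the same reason, the points of $S$ at which it is tangent to $\ker\omega$ lie on countably many curves. Consider any other point of $S$. By \eqref{darboux}, the kernels of $dP_1$ and $dP_2$ are two distinct lines that span $\ker\omega$, so one of them is not tangent to $S$. The corresponding map $P_i$ is locally bi-Lipschitz on $S$. Statement \eqref{curve} did not use the condition on $\kappa$, and it now gives $\dim_H(\Gamma\cap S)\leq1$.
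\end{proof}

\section{Application to Dependence Measures}
Many rank correlations are integrals of polynomials, so \eqref{kappa} can be evaluated by hand. We compare two of them.

The trivariate Spearman's $\rho$ studied in \cite{preischl} is $8\int x_1x_2x_3\,dC-1$. For $f=x_1x_2x_3$ we have $f_{12}f_{13}f_{23}>0$ in the open cube and
\[
\omega=\frac{dx_1}{x_1}+\frac{dx_2}{x_2}+\frac{dx_3}{x_3}.
\]
The surfaces $x_1x_2x_3=\mathrm{const}$ are integral, so $D(f)=2$. This agrees with the solution of Wang and Wang \cite{wang}, in which the product is constant on an event of positive probability.

Blest's rank correlation \cite{blest} of two uniform variables is
\[
\nu(U,V)=2-12\,\mathbb E[(1-U)^2V].
\]
With $X_i=1-U_i$, its cyclic average over three uniform variables is
\[
\tfrac13\bigl(\nu(U_1,U_2)+\nu(U_2,U_3)+\nu(U_3,U_1)\bigr)=4\,\mathbb E f(X_1,X_2,X_3)-2,
\]
where $f=x_1^2x_2+x_2^2x_3+x_3^2x_1$. In the open cube,
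\[
f_{12}f_{13}f_{23}=8x_1x_2x_3>0,\qquad\kappa=\frac14\left(\frac1{x_1x_2^2}+\frac1{x_2x_3^2}+\frac1{x_3x_1^2}\right)>0.
\]
The bound from second derivatives is again $2$, but now $6/5\leq D(f)\leq3/2$. A copula gives no mass to the boundary of the cube. Hence every copula that minimizes the cyclic Blest correlation is concentrated on a set of Hausdorff dimension at most $3/2$.

\end{document}
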